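# Conditional Strategies When Only Unconditional Ones Are Identified

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical criterion of Pearl & Robins (1995) identifies the effect of every unconditional sequence of interventions. Dawid & Didelez (2008) pointed out that this need not suffice for finding an optimal strategy, which will usually be conditional. We determine exactly what the criterion does imply about conditional strategies. All diagrams that satisfy it reduce to a single one. For a binary outcome and any number of stages, a modified G–recursion then gives sharp bounds on the value of any non–random strategy. We also give a necessary and sufficient condition on the observational distribution for an optimal strategy to be identified. This condition can hold even though the value of that strategy is not identified.

## 1 INTRODUCTION

Suppose a patient is treated for hypertension, and the treatment is reviewed whenever blood pressure is taken at the clinic. The readings reflect the underlying vascular disease, which affects the outcome. They also reflect the patient's anxiety, which has no bearing on the outcome but may have influenced the first prescription. Neither disease nor anxiety is recorded. In a situation of this kind, observational data can identify the effect of each fixed sequence of treatments (Pearl & Robins, 1995) without identifying the effect of a rule that responds to the readings.

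Dawid & Didelez (2008) studied what this means for optimisation. They showed that once the actions may depend on the whole observed past, the extension of the Pearl–Robins check to conditional strategies reduces to *simple stability*. That property fails in our example.

We ask what is left in this case. Given that the unconditional strategies pass the check, which values can a conditional strategy have? And can the data still single out an optimal strategy?

The first answer is a recursion with explicit, sharp bounds. The uncertainty is governed by the set of treatment sequences that the strategy is able to produce. The second answer is a system of explicit inequalities in the observational probabilities. It is satisfied by an open set of distributions in the original example of Pearl & Robins. However, it also shows that a rule responding to the readings can be certified as optimal only if doctors already take its earlier actions with probability above one half.

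We treat the observational distribution as known, and leave estimation aside.

Section 2 gives the notation and assumptions. Section 3 reduces all diagrams that pass the check to one. The bounds are in section 4 and the results on optimal strategies in section 5. Sections 6 and 7 cover earlier work and limitations. Proofs are in the appendix.

## 2 SET–UP AND ASSUMPTIONS

### 2.1 HISTORIES AND STRATEGIES

We observe covariates, actions and an outcome in the order $L_1,A_1,\dots,L_N,A_N,L_{N+1}\equiv Y$. All variables take finitely many values. A *history* at stage $i$ is a sequence $h=(\mathbf a^{<i},\mathbf l^{\le i})$, and $h_j$ denotes its initial part at stage $j\le i$. A history at stage $N+1$ is called a *trajectory* and written $\omega$.

A strategy $\mathbf s$ assigns an action $\mathbf s(h)$ to each history at stages $1,\dots,N$. Strategies are non–random unless we say otherwise. A history *follows* $\mathbf s$ if all its actions are those prescribed by $\mathbf s$. It *continues $h$ by $\mathbf s$* if it extends $h$ and all the added actions are so prescribed.

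**Assumption 1.** Each action has at least two values, and every trajectory has positive observational probability.

Write $\pi(a|h)$ and $p(l|h,a)$ for the observational probabilities of the next action and the next covariate or outcome. For $h$ at stage $i$, and $j<i$, put

$$g(h)=p(l_1)\prod_{k<i}p(l_{k+1}|h_k,a_k),\qquad c(h)=\prod_{k<i}\pi(a_k|h_k),\qquad d_j(h)=c(h_j)-c(h_{j+1}).$$

Thus $h$ has observational probability $c(h)g(h)$. The G–recursion (Robins, 1986) for the event $Y=y$ starts from the indicator of that event on trajectories, and proceeds by

$$f_y(h,\mathbf s)=\sum_l p(l|h,a)\,f_y((h,a,l),\mathbf s),\qquad a=\mathbf s(h). \tag{1}$$

### 2.2 THE CHECK FOR UNCONDITIONAL STRATEGIES

A *model* consists of an influence diagram $D$ and its conditional distributions. The nodes of $D$ are the components of the observed variables, any unobserved variables $U_i$, and a regime indicator $\sigma$ with arrows into the actions only. All other arrows respect the order $(L_1,U_1),A_1,(L_2,U_2),\dots$. A strategy replaces the conditional distributions of the actions and leaves the others unchanged. This is *extended stability*.

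Let $q(\omega)$ be the probability of the covariates and outcome in $\omega$ when the actions are set to those in $\omega$. Under any strategy, random or not, the probability of $\omega$ is $q(\omega)$ times the product of the probabilities that the strategy gives to its actions. So $q$ determines the consequences of all strategies.

We split each covariate as $L_i=(X_i,Z_i)$, where either part may be empty, and we take $X_1=L_1$. The $Z_i$ are called *markers*. The *core* of a history is what remains when its markers are deleted.

Form $D_i$ from $D$ by deleting all arrows into $\mathbf A^{>i}$ and all arrows out of $\sigma$ except $\sigma\to A_i$.

**Assumption 2.** The following graph separations hold:

$$[(\mathbf X^{>i},Y)\perp\!\!\!\perp\sigma\mid \mathbf A^{\le i},\mathbf L^{\le i}]_{D_i},\qquad i=1,\dots,N. \tag{2}$$

When $X_2,\dots,X_N$ are empty, (2) is the Pearl–Robins check in the form given by Dawid & Didelez (2008, section 4.5). The $X_i$ let us use further knowledge. For instance, a covariate with a directed path to $Y$ that avoids the actions can be placed in $X_i$ at no cost. Indeed, a path in the moral graph connecting $\sigma$ to that covariate could be continued to $Y$, as in their Lemma 1.

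We call a model *compatible* if it satisfies Assumption 2 and has the given observational distribution.

**Identifiability:** A quantity is identified if it is the same in all compatible models. An optimal strategy is identified if some strategy is optimal in all compatible models.

## 3 A UNIVERSAL DIAGRAM

A *response tree* $\tau$ assigns a value $l_i(\mathbf a^{<i})$ of $L_i$ to every action sequence $\mathbf a^{<i}$, for $i=1,\dots,N+1$. We write $h\in\tau$ if the covariates of $h$, and its outcome if it has one, are those that $\tau$ assigns along the actions of $h$. A *variant* of $\tau$ at $\mathbf a^{\le i}$ is a response tree that differs from $\tau$ only in markers, and only at $\mathbf a^{\le i}$ and its extensions.

A *canonical model* has two kinds of unobserved variable.

* The variable $W$ consists of a random response tree $\tau$ and a variant $\tau[\mathbf a^{\le i}]$ at each $\mathbf a^{\le i}$, $1\le i\le N$. Their joint distribution is arbitrary, subject to
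$$P(h\in\tau)=g(h)\quad\text{for all }h. \tag{3}$$
* The variable $V_i$ lists a proposed action $V_i(h)\sim\pi(\cdot|h)$ for each history at stage $i$. The proposals are independent of each other and of $W$.

In the observational regime every proposal is carried out. In other regimes, an action that differs from the proposal is an *override*. Covariates and outcome are read from $\tau$ until the first override. If that occurs at stage $j$, they are read from $\tau[\mathbf a^{\le j}]$ afterwards. Hence

$$q(\omega)=c(\omega)g(\omega)+\sum_{j=1}^N d_j(\omega)\,P\{\omega\in\tau[\mathbf a^{\le j}]\}. \tag{4}$$

All canonical models have the same diagram $D^*$:

| Node | Parents |
|---|---|
| $X_i$ and $Y$ | $W$ and the earlier actions |
| $Z_i$ | $W,\ \mathbf V^{<i},\ \mathbf A^{<i},\ \mathbf L^{<i}$ |
| $A_i$ | $\sigma,\ V_i,\ \mathbf A^{<i},\ \mathbf L^{\le i}$ |

For $N=2$, with $Z_2$ as the only covariate, this is the example of Pearl & Robins.

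**Theorem 1.** Every canonical model is compatible. Conversely, for every compatible model there is a canonical model with the same $q$.

**Proof:** see appendix.

Both (3) and (4) are linear in the distribution of $W$, so the possible $q$ form a polytope. Sharp bounds on any expected loss, under any strategy including a random one, are therefore the values of linear programmes. These programmes are very large. We now solve them explicitly for a binary outcome.

## 4 SHARP BOUNDS

From here on $Y\in\{0,1\}$, and the *value* of $\mathbf s$ is $p(Y=1;\mathbf s)$.

### 4.1 A MODIFIED G–RECURSION

For a set $T$ of trajectories, let $u_T$ equal the indicator of $T$ on trajectories, and put

$$u_T(h,a)=\sum_l p(l|h,a)\,u_T((h,a,l)),\qquad u_T(h)=\min\Big\{1,\sum_a u_T(h,a)\Big\}. \tag{5}$$

Consider the trajectories that continue $h$ by $\mathbf s$ and end in $y$. Let $T_y(h,\mathbf s)$ be the set of all trajectories that share a core with one of these. Starting again from the indicator of $Y=y$, define

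$$b_y(h,\mathbf s)=\pi(a|h)\sum_l p(l|h,a)\,b_y((h,a,l),\mathbf s)+\{1-\pi(a|h)\}\,u_{T_y(h,\mathbf s)}(h),\qquad a=\mathbf s(h). \tag{6}$$

Finally, let $b_y(\mathbf s)=\sum_{l_1}p(l_1)\,b_y(l_1,\mathbf s)$.

The first term of (6) accounts for patients whose doctor agrees with the strategy. For the others, the later markers may steer the strategy into any treatment sequence within its reach. The second term bounds the chance that one of those sequences leads to $y$.

**Theorem 2.** As the model ranges over all compatible models, the value of $\mathbf s$ ranges over exactly the interval

$$[\,1-b_0(\mathbf s),\ b_1(\mathbf s)\,].$$

**Proof:** see appendix.

Say that $\mathbf s$ *ignores the markers* if it gives the same action to any two histories that follow $\mathbf s$ and have the same core.

**Corollary 1.** The value of $\mathbf s$ is identified if and only if $\mathbf s$ ignores the markers. It is then given by G–recursion.

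Thus, on the knowledge in Assumption 2, the value of a strategy that uses the markers is unidentified at every positive observational distribution.

### 4.2 AN EXAMPLE

Take $N=2$, binary actions, and a single binary marker $Z$ whose values are equally likely after either first action. Let $\pi$ be the observational probability of $A_1=1$. After $A_1=0$ the observed success rate is always $0.1$. After $A_1=1$ it is as follows.

| | $A_2=0$ | $A_2=1$ |
|---|---|---|
| $Z=0$ | 0.9 | 0.7 |
| $Z=1$ | 0.1 | 0.3 |

The best unconditional strategies have value $0.5$. G–recursion recommends $A_1=1$, $A_2=Z$, and reports the value $0.6$. For this strategy and either $y$, the first–stage $u$ term in (6) is $\frac12(1+0.4)=0.7$. The sharp interval is therefore

$$[\,0.3+0.3\pi,\ 0.7-0.1\pi\,].$$

For $\pi=0.8$ it is $[0.54,0.62]$, so responding to the marker is certain to help.

### 4.3 BOUNDS WITHOUT THE GRAPHICAL CHECK

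The check was designed to establish the hypothesis of Theorem 1 of Dawid & Didelez (2008). For unconditional strategies, that hypothesis reads:

> (S) For every history $h$ at stage $i\le N$ that has arisen observationally, and every $\mathbf a^{\ge i}$, the distribution of $Y$ is the same whether $A_i$ is observed to be $a_i$ or is set to $a_i$, the later actions being set to $\mathbf a^{>i}$.

**Theorem 3.** Let $X_2,\dots,X_N$ be empty, and replace Assumption 2 by (S). Then Theorem 2 holds with the $u$ term in (6) replaced by

$$\min\Big\{1,\sum_{\mathbf a}f_y(h,\mathbf a)\Big\}. \tag{7}$$

The sum is over the action sequences that $\mathbf s$ can produce from $h$, each regarded as an unconditional strategy.

**Proof:** see appendix.

In the example with $\pi=0.8$, the interval widens to $[0.48,0.68]$, and the benefit of responding to the marker is no longer certain. So the graphical check carries more information than the property (S) it is used to verify.

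## 5 IDENTIFIABILITY OF AN OPTIMAL STRATEGY

Comparing intervals does not settle optimality, because the values of two strategies vary together. We need sharp bounds on their differences.

**Assumption 3.** Each of $Z_2,\dots,Z_N$ has at least two values.

Let $F_y(h,\mathbf s)$ be the sum of $q(\omega)$ over the trajectories that continue $h$ by $\mathbf s$ and end in $y$. Let $h$ be at stage $i\le N$, and let $\mathbf t$ be a strategy with $\mathbf t(h)\ne\mathbf s(h)$. The gain from switching to $\mathbf t$ at $h$ is $F_1(h,\mathbf t)-F_1(h,\mathbf s)$.

Write $\mathcal H_j(h)$ for the set of stage–$i$ histories that extend $h_j$ and have the same core as $h$. Define

$$\begin{aligned}\Delta(h;\mathbf t,\mathbf s)={}&c(h)g(h)\,\{b_1(h,\mathbf t)+b_0(h,\mathbf s)-1\}\\&+\sum_{j<i}d_j(h)\sum_{h'\in\mathcal H_j(h)}g(h')\min\{u_{T_1(h,\mathbf t)}(h'),\,u_{T_0(h,\mathbf s)}(h')\}.\end{aligned} \tag{8}$$

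This depends only on the observational distribution. The second line accounts for patients who arrive at $h$ after an earlier override, possibly with altered markers.

**Theorem 4.** Suppose Assumptions 1–3 hold.

(a) The maximum of $F_1(h,\mathbf t)-F_1(h,\mathbf s)$ over compatible models is $\Delta(h;\mathbf t,\mathbf s)$.

(b) The strategy $\mathbf s$ is optimal in every compatible model if and only if $\Delta(h;\mathbf t,\mathbf s)\le0$ whenever $h$ follows $\mathbf s$ and $\mathbf t(h)\neq\mathbf s(h)$.

(c) The strategy $\mathbf s$ is optimal from every history onwards, in every compatible model, if and only if $\Delta(h;\mathbf t,\mathbf s)\le0$ for all $h$ and all $\mathbf t$ that differ from $\mathbf s$ at $h$ alone.

**Proof:** see appendix.

Part (c) concerns the kind of optimality delivered by dynamic programming. Its condition can be checked in time polynomial in the number of trajectories.

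Only strategies that are optimal according to G–recursion need to be tested. This is because $q=g$ in a canonical model whose variants all equal $\tau$. Random strategies add nothing: each is a mixture of non–random ones, and if it is optimal in a model then so is every component of positive weight.

In the example of section 4.2, any strategy starting with $A_1=0$ has $b_1\le0.2$, so the first–stage inequalities hold. At both second–stage histories,

$$\Delta=-0.1\pi+0.2(1-\pi).$$

Hence an optimal strategy is identified if and only if $\pi\ge2/3$, although its value is not identified for any $\pi$. For $\pi>2/3$ all the inequalities are strict, so they survive small changes in the distribution.

The criterion also sets general limits on when this can happen.

**Corollary 2.** Let $N\ge2$, and let $\mathbf s$ be optimal in every compatible model.

(a) Suppose $h$ and $h'$ follow $\mathbf s$ and have the same core, but $\mathbf s(h)\ne\mathbf s(h')$. If they first differ at stage $m$, then
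$$\prod_{j<m}\pi(a_j|h_j)>\tfrac12 .$$
The constant $\frac12$ cannot be increased.

(b) If all observational outcome probabilities $p(y|h,a)$ are at least $\kappa>0$, then for every $l_1$
$$1-\pi(\mathbf s(l_1)|l_1)\le 2^{1-N}/\kappa .$$

Part (b) applies even when $\mathbf s$ is unconditional. Over a long horizon with noisy outcomes, a strategy can be certified as optimal only if doctors almost never depart from its first action.

## 6 RELATION TO EARLIER WORK

That conditional strategies need stronger assumptions than unconditional ones goes back to Robins (1986). Hernán & Robins (2020, chapter 19) discuss it in terms of static sequential exchangeability, which for binary actions corresponds to (S). Tian (2008) reduced the identification of conditional strategies to that of ordinary causal effects. Shpitser & Sherman (2018) proved this reduction complete for unrestricted classes of strategies. These results decide whether values are identified throughout a model. They give neither the range of an unidentified value nor the distributions at which the best strategy is nevertheless determined.

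Bounds that treat the outcome of a patient as unknown once treatment departs from the strategy are due to Robins (1989) and Manski (1990); see Zhang & Bareinboim (2019) for conditional strategies. We use the same decomposition by first departure, and find what Assumption 2 says about the patients who depart. Alvarez & Ferrando (2026) obtain sharp bounds and a maximin backward induction for ambiguity that decomposes over stages. In (6), by contrast, each stage depends on all the treatment sequences still within reach. Han (2024) uses instruments and linear programming to order strategies whose values are not identified.

Response trees are a form of the response variables of Balke & Pearl (1997). For a general fixed diagram this device leads to polynomial programmes (Zhang et al., 2022; Duarte et al., 2024). Theorem 1 gives a single linear programme for the whole class of diagrams that pass the check.

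The truncated sum in (5) is the bound of Fréchet (1935) for a union. Shahn (2026) uses a backward recursion to bound the value of an oracle who knows each patient's potential responses. Our $u_T$, with $T$ the set of all successful trajectories, is a bound of that kind. Here the target is an ordinary strategy. The markers act as a restricted oracle, a different one for each time of departure, and sharpness requires all the resulting bounds to be attained in one model.

The gap in section 4.3 has a counterpart in Bell's theorem. For $N=2$, regard the presence of an override and the choice of $A_2$ as two settings, with responses $Z_2$ and $Y$. Then (S) and the time order are the no–signalling conditions. Theorem 1 gives more, namely a joint distribution of all the responses, as in Fine (1982).

## 7 DISCUSSION

We have found what the Pearl–Robins check implies about the strategies it was not designed for, and at which observational distributions it suffices to determine an optimal one.

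Sharpness refers to the knowledge expressed in Assumption 2, or equivalently to the diagram $D^*$. For another specific diagram that passes the check, our bounds remain valid and our conditions for optimality remain sufficient, but they may be improvable. The explicit formulae cover binary outcomes and non–random strategies. For other cases we have only the linear programme of section 3.

## APPENDIX

### PROOF OF THEOREM 1

In a canonical model the observational probability of $\omega$ is $c(\omega)g(\omega)$, as required. In $D_i^*$, no marker after stage $i$ is an ancestor of a variable in (2). In the moralised ancestral graph, the neighbours of $\{\sigma,V_i\}$ therefore all lie in $(\mathbf A^{\le i},\mathbf L^{\le i})$. This proves (2).

Now take any compatible model. Represent each node $M\ne\sigma$ as a function of its parents and an independent finite–valued noise $\varepsilon_M$, using the observational distributions for the actions. The noises determine an observational run, with histories $H_i$ and actions $A_i$. They also determine a response tree $\tau^*$, whose entry at $\mathbf a^{<i}$ is the value of $L_i$ when the earlier actions are set to $\mathbf a^{<i}$.

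We have $q(\omega)=P(\omega\in\tau^*)$, and the observational trajectory lies in $\tau^*$. Splitting by the first stage at which the observational action differs from that in $\omega$ gives

$$q(\omega)=c(\omega)g(\omega)+\sum_{j=1}^N d_j(\omega)\,g(\omega_j)\,P(\omega\in\tau^*\mid H_j=\omega_j,\ A_j\ne a_j). \tag{9}$$

Let $K(\mathbf a^{<i})$ be the array of all $X$ and $Y$ entries of $\tau^*$ at $\mathbf a^{<i}$ and its extensions.

**Lemma 1.** For $h=(\mathbf a^{<i},\mathbf l^{\le i})$ and any $a_i$, the array $K(\mathbf a^{\le i})$ is independent of $A_i$ given $H_i=h$.

**Proof:** Let $B$ be the set of nodes having a directed path, possibly of length zero, that ends in $(\mathbf X^{>i},Y)$ and contains no node of $(\mathbf A,\mathbf L^{\le i})$. Every parent of a node in $B$ lies in $B$ or in $(\mathbf A,\mathbf L^{\le i})$. So on the event $H_i=h$, the array $K(\mathbf a^{\le i})$ is a function of $\varepsilon_B=(\varepsilon_M)_{M\in B}$.

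Add these noises to $D_i$. In the moralised ancestral graph for (2), $\varepsilon_M$ is adjacent only to $M$ and its other parents, and these are mutually adjacent. Suppose a path joins $\sigma$ to some $\varepsilon_M$ and avoids $(\mathbf A^{\le i},\mathbf L^{\le i})$. We could bypass its noise nodes, end it at $M$, and continue along a directed path to $(\mathbf X^{>i},Y)$. This contradicts (2).

Hence $\varepsilon_B\perp\!\!\!\perp\sigma\mid H_i,A_i$. The distribution of $\varepsilon_B$ given $H_i=h$ and $A_i=a$ is thus the same whether $A_i$ is observed or set. When $A_i$ is set, it is the distribution given $H_i=h$ alone. ∎

We now construct $W$, writing $\tilde P$ for its distribution. First draw the whole array $K(\emptyset)$ from its distribution above, and use it for the $X$ and $Y$ entries of $\tau$. Then fill in the markers stage by stage. Suppose $h$ is the history already constructed along $\mathbf a^{<i}$. For each $a_i$, draw the marker at $\mathbf a^{\le i}$ from the distribution of $Z_{i+1}$ given $H_i=h$, $A_i=a_i$ and the value of $K(\mathbf a^{\le i})$.

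We claim that, for every $h=(\mathbf a^{<i},\mathbf l^{\le i})$,

$$\tilde P\{h\in\tau,\ K(\mathbf a^{<i})=k\}=g(h)\,P\{K(\mathbf a^{<i})=k\mid H_i=h\}. \tag{10}$$

For $i=1$ this holds because $L_1=X_1$ is part of $K(\emptyset)$. Given (10) at stage $i$, marginalising and applying Lemma 1 yields

$$\tilde P\{h\in\tau,\ K(\mathbf a^{\le i})=k\}=g(h)\,P\{K(\mathbf a^{\le i})=k\mid H_i=h,\ A_i=a_i\}. \tag{11}$$

In particular, the conditional distributions used in the construction are almost surely defined. Multiply (11) by the probability of $L_{i+1}=l$ given $h$, $a_i$ and $k$, noting that $k$ determines the part of $L_{i+1}$ that is not a marker. This gives (10) for $(h,a_i,l)$. Summing (10) over $k$ gives (3).

To obtain $\tau[\mathbf a^{\le i}]$, let $h$ be the history of $\tau$ along $\mathbf a^{<i}$. Redraw the markers at $\mathbf a^{\le i}$ and its extensions jointly, from their distribution in $\tau^*$ given $H_i=h$, $A_i\ne a_i$ and $K(\mathbf a^{\le i})$. By Lemma 1, (11) also holds with $A_i\ne a_i$ in the condition. Therefore

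$$\tilde P\{\omega\in\tau[\mathbf a^{\le j}]\}=g(\omega_j)\,P(\omega\in\tau^*\mid H_j=\omega_j,\ A_j\ne a_j),$$

and (4) agrees with (9). ∎

### PROOF OF THEOREM 2

Say that $\tau$ *hits $T$ from $h$* if it contains a trajectory of $T$ that extends $h$.

**Lemma 2.** If $\tau$ satisfies (3), then
$$P(\tau\text{ hits }T\text{ from }h\mid h\in\tau)\le u_T(h).$$
For any nested sets $S_1\supseteq\dots\supseteq S_n$, some $\tau$ satisfying (3) attains equality for all $h$ and all $T=S_k$.

**Proof:** Given $h\in\tau$, the probability that $(h,a,l)\in\tau$ is $p(l|h,a)$. The inequality follows by backward induction, using the union bound over $a$.

For equality, we construct the distribution of the subtree below each $h$, working backwards. For each $a$, form a *branch* by drawing $l$ from $p(\cdot|h,a)$ and attaching a subtree with the distribution already constructed for $(h,a,l)$. Let $\rho_a$ be the largest $k$ such that this branch contains a trajectory of $S_k$, or $0$ if there is none. By induction, $P(\rho_a\ge k)=u_{S_k}(h,a)$.

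It remains to couple the branches. Starting from $0$, lay consecutive intervals $I_{a,k}$ of lengths $P(\rho_a=k)$, first all those with $k=n$, then those with $k=n-1$, and so on down to $k=1$. Let $\xi$ be uniform on $[0,1)$, and set $\rho_a=k$ when $\xi\in I_{a,k}$. On the rest of $[0,1)$, define $\rho_a$ so that it has the required distribution. This is possible because no value has been given more than its probability.

Then $\max_a\rho_a\ge k$ whenever $\xi<\sum_a u_{S_k}(h,a)$. Drawing each branch given its $\rho_a$ preserves its distribution and attains the bound. ∎

By Theorem 1 we need only consider canonical models. For $h$ at stage $i$, put $a_i=\mathbf s(h)$. For $j\le i$, let $E_j(h,\mathbf s,y)$ be the event that $\tau[\mathbf a^{\le j}]$ contains a trajectory that continues $h$ by $\mathbf s$ and ends in $y$. A tree contains at most one such trajectory. With $F_y$ as in section 5, summing (4) therefore gives

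$$F_y(h,\mathbf s)=\sum_{j<i}d_j(h)\,P\{E_j(h,\mathbf s,y)\}+c(h)g(h)\,e_y(h,\mathbf s). \tag{12}$$

Here $e_y$ solves (6) with the $u$ term replaced by

$$r_y(h,\mathbf s)=P\{E_i(h,\mathbf s,y)\mid h\in\tau\}.$$

In particular, $p(Y=y;\mathbf s)=\sum_{l_1}p(l_1)\,e_y(l_1,\mathbf s)$.

A variant has the same cores as $\tau$. So $E_i(h,\mathbf s,y)$ implies that $\tau$ hits $T_y(h,\mathbf s)$ from $h$. By Lemma 2, $r_y(h,\mathbf s)\le u_{T_y(h,\mathbf s)}(h)$, and hence $e_y\le b_y$.

Conversely, suppose $\tau$ hits $T_y(h,\mathbf s)$ from $h$. Then some trajectory in $\tau$ has the same core as a trajectory $\omega$ that continues $h$ by $\mathbf s$ and ends in $y$. Replacing its markers by those of $\omega$ gives a variant for which $E_i(h,\mathbf s,y)$ occurs. We call this choice of variant *steering*.

Fix $y$. Let $S_k$ consist of the trajectories $\omega$ such that $\omega_k$ follows $\mathbf s$ and $\omega\in T_y(\omega_k,\mathbf s)$. These sets decrease with $k$, because $T_y(h',\mathbf s)\subseteq T_y(h,\mathbf s)$ when $h'$ continues $h$ by $\mathbf s$. If $h$ is at stage $k$ and follows $\mathbf s$, then $S_k$ and $T_y(h,\mathbf s)$ contain the same extensions of $h$.

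Take $\tau$ from Lemma 2, and steer at every $h\in\tau$ that follows $\mathbf s$. Different such histories use different variants, so these choices do not conflict. All the relevant bounds on $r_y$ are attained, and $p(Y=y;\mathbf s)=b_y(\mathbf s)$.

This gives both endpoints. Mixing the two distributions of $W$ gives every value between them. ∎

### PROOF OF COROLLARY 1

Since $u_T(h)\ge u_T(h,a)$ for every $a$, backward induction gives

$$u_{T_y(h,\mathbf s)}(h')\ge f_y(h',\mathbf s)\quad\text{if }h'=h\text{ or }h'\text{ continues }h\text{ by }\mathbf s. \tag{13}$$

Hence $b_y\ge f_y$. Also $f_0+f_1=1$.

Suppose $\mathbf s$ ignores the markers and $h$ follows $\mathbf s$. At each $h'$ in (13), only the action $\mathbf s(h')$ contributes to the sum in (5). So (13) is an equality, and the interval reduces to the G–recursion value.

Otherwise there are $h',h''$ that follow $\mathbf s$, have the same core and receive different actions. Let $l_1$ be their common start, and put $T=T_1(l_1,\mathbf s)$. By Assumption 1, $u_T(h',\mathbf s(h''))>0$ and $f_1(h',\mathbf s)<1$. Since $u_T(h',\mathbf s(h'))\ge f_1(h',\mathbf s)$, it follows that $u_T(h')>f_1(h',\mathbf s)$.

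By (13) and positivity, the strict inequality passes back along $h'$ to $l_1$. As $\pi(\mathbf s(l_1)|l_1)<1$, we obtain $b_1(l_1,\mathbf s)>f_1(l_1,\mathbf s)$. The interval has positive length. ∎

### PROOF OF THEOREM 3

Equation (9) does not use Assumption 2. It shows that $p(Y=y;\mathbf s)$ is given by (6), with the $u$ term replaced by the probability that $\mathbf s$ leads from $h$ to $y$ in $\tau^*$, given $H_i=h$ and $A_i\ne\mathbf s(h)$.

Let $Y(\mathbf a)$ be the outcome in $\tau^*$ at a full action sequence $\mathbf a$ extending the actions of $h$. Property (S) says that

$$P\{Y(\mathbf a)=y\mid H_i=h\}=P\{Y(\mathbf a)=y\mid H_i=h,\ A_i=a_i\}.$$

By backward induction, both sides equal $f_y(h,\mathbf a)$. The same probability therefore applies given $H_i=h$ and $A_i\ne a_i$. The union bound now gives (7).

For attainment, take a tree $\tau$ satisfying (3) and proposals $V_i$ as in section 3. Independently of these, take for each pair $(h,a)$ a random tree containing $h$. Require that its outcome at each sequence $\mathbf a$ extending the actions of $(h,a)$ equals $y$ with probability $f_y(h,\mathbf a)$. After a first override by $a$ at $h$, read the covariates and outcome from this tree.

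By backward induction, an unconditional continuation $\mathbf a$ from an observational history $h$ gives $Y=y$ with probability $f_y(h,\mathbf a)$, whether or not its first action is an override. So (S) holds.

For $a=\mathbf s(h)$, couple the outcomes so that the union bound (7) is attained, as in Lemma 2. Choose the markers so that $\mathbf s$ produces a sequence with outcome $y$ whenever one is within its reach. This attains the endpoint for $y$. Mixing the distributions of the additional trees gives the intermediate values. ∎

### PROOF OF THEOREM 4

**Part (a).** Write $T^+=T_1(h,\mathbf t)$ and $T^-=T_0(h,\mathbf s)$. Subtract the two instances of (12). Since $e_0+e_1=1$ and $e_y\le b_y$, the difference of the final terms is at most the first line of (8).

For $j<i$, the coefficient of $d_j(h)$ is at most the probability that $E_j(h,\mathbf t,1)$ and $E_j(h,\mathbf s,0)$ both occur. In that event, $\tau$ contains some $h'\in\mathcal H_j(h)$ and hits both $T^+$ and $T^-$ from $h'$. Lemma 2 bounds this probability by the inner sum in (8). So $\Delta$ is an upper bound.

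To attain it, put $S_i=T^+\cup T^-$. For $k>i$, let $S_k$ consist of the trajectories $\omega$ such that either

* $\omega_k$ continues $h$ by $\mathbf t$ and $\omega\in T_1(\omega_k,\mathbf t)$, or
* $\omega_k$ continues $h$ by $\mathbf s$ and $\omega\in T_0(\omega_k,\mathbf s)$.

These sets are nested. Construct $\tau$ as in Lemma 2, with one change at each stage–$i$ history $h'$ that has the same core as $h$. From $h'$, the set $T^+$ can be hit only through the branch $\mathbf t(h)$, and $T^-$ only through the different branch $\mathbf s(h)$. These two events have probabilities $u_{T^+}(h')$ and $u_{T^-}(h')$. Couple the two branches so that one event contains the other. The distribution of each branch is unchanged, and both events occur with the probability given by the minimum in (8).

Now choose the variants. For overrides at $h$ or later, steer towards $1$ along $\mathbf t$ and towards $0$ along $\mathbf s$. Different variants are involved, because $\mathbf t(h)\ne\mathbf s(h)$. This attains the first line of (8).

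For $j<i$, choose $\tau[\mathbf a^{\le j}]$ as follows.

* Suppose $\tau$ hits both sets from some $h'\in\mathcal H_j(h)$. Change the markers of $h'$ to those of $h$. Then steer the branch $\mathbf t(h)$ towards $1$ and the branch $\mathbf s(h)$ towards $0$.
* Otherwise, give the marker at $\mathbf a^{<i}$ a value different from that in $h$, using Assumption 3. The variant then does not contain $h$, and it contributes to neither strategy.

This attains each term in the second line of (8).

**Part (b).** In any model, the value of $\mathbf t$ minus that of $\mathbf s$ is the sum of $F_1(h,\mathbf t)-F_1(h,\mathbf s)$ over the histories $h$ that follow both strategies and have $\mathbf t(h)\ne\mathbf s(h)$. Conversely, for any $h$ following $\mathbf s$, this term is the change in value from adopting $\mathbf t$ at $h$ and its extensions only. So $\mathbf s$ is optimal exactly when all these terms are non–positive. Now apply (a).

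**Part (c).** By (4), $q(\omega)>0$ for every $\omega$. Hence $F_1(h,\cdot)$ is a positive multiple of the conditional value from $h$. By backward induction, a strategy is optimal from every history exactly when no change of a single action improves it. Again apply (a). ∎

### PROOF OF COROLLARY 2

**Part (a).** Let $\mathbf t$ act from $h$ as $\mathbf s$ would act from $h'$, given the same subsequent observations. Let $\mathbf t'$ act from $h'$ as $\mathbf s$ would act from $h$. Put

$$\alpha=f_1(h,\mathbf s)-f_1(h,\mathbf t),\qquad \alpha'=f_1(h',\mathbf s)-f_1(h',\mathbf t'),\qquad \gamma=c(h_m)=c(h'_m).$$

We have $T_1(h,\mathbf t)=T_1(h',\mathbf s)$ and $T_0(h,\mathbf s)=T_0(h',\mathbf t')$. By (13), the minimum attached to $h'$ in (8) is at least $\min\{f_1(h',\mathbf s),f_0(h',\mathbf t')\}$. By positivity this strictly exceeds $\max(\alpha',0)$.

The history $h'$ belongs to $\mathcal H_j(h)$ for every $j<m$, and $\sum_{j<m}d_j(h)=1-\gamma>0$. Since $b_y\ge f_y$, the first line of (8) is at least $-c(h)g(h)\alpha$. Thus $\Delta(h;\mathbf t,\mathbf s)\le0$ implies

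$$c(h)g(h)\,\alpha>(1-\gamma)\,g(h')\max(\alpha',0).$$

The same holds with $h$ and $h'$ exchanged, so $\alpha,\alpha'>0$. Multiplying the two inequalities gives

$$\gamma^2\ge c(h)c(h')>(1-\gamma)^2,$$

whence $\gamma>\frac12$.

To see that the constant is best possible, modify the example of section 4.2. Let the success rate be $1-\epsilon$ when $A_1=1$ and $A_2=Z$, and $\epsilon$ otherwise. At the second stage, $2\Delta=1-\pi-\pi(1-2\epsilon)$. At the first stage, $\Delta\le2\epsilon-\pi(1-\epsilon)$. For any $\pi>\frac12$, both are negative when $\epsilon$ is small.

**Part (b).** Fix $l_1$ and put $\pi_1=\pi(\mathbf s(l_1)|l_1)$. For each $(x_2,\dots,x_N)$, form a stage–$N$ history from $l_1$ by following $\mathbf s$. At each stage take a least probable value of $z_i$ given the past and $x_i$, breaking ties by a fixed rule. Call the resulting set of histories $\mathcal C$. By Assumption 3,

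$$\sum_{h\in\mathcal C}g(h)\le2^{1-N}p(l_1).$$

Within $\mathcal C$, each action is a function of the preceding $x$'s, and these functions define a strategy. The sets $\mathcal H_1(h)$, $h\in\mathcal C$, partition the stage–$N$ histories that continue $l_1$ by this strategy. Their total $g$–weight is therefore $p(l_1)$.

For each $h\in\mathcal C$, change the last action and use $\Delta\le0$. Keeping only the term $j=1$ in (8) gives

$$(1-\pi_1)\,\kappa\sum_{h'\in\mathcal H_1(h)}g(h')\le g(h).$$

Summing over $\mathcal C$ yields $(1-\pi_1)\kappa\le2^{1-N}$. ∎
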